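# Dynamic Pricing Can Destroy Robustness in Long-Horizon Ride-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridesharing platforms re-plan constantly, and their drivers look ahead. Cashore, Frazier and Tardos showed that this combination works well over a fixed horizon. Under their stochastic spatiotemporal pricing (SSP) mechanism, which re-solves a fluid program in every period, all equilibria become efficient as the market size $k$ grows, whereas static prices can fail.

We show that longer horizons can reverse this comparison completely. For every $\gamma>0$ we construct one network with $O(1/\gamma)$ locations and the following property, for large $k$ and every horizon between a constant times $\log k$ and $\exp(\sqrt k)$. *Every* exact equilibrium of SSP obtains at most a $\gamma$ fraction of the optimal welfare, while every exact equilibrium of the static mechanism obtains at least a $1-\gamma$ fraction. The logarithmic threshold is tight for this network.

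The fragility is not special to SSP. In the fluid version of the network, take any posted-price mechanism that has a welfare-optimal equilibrium from every history. A cost error of size $\epsilon$, confined to a fixed number of periods at the end of the horizon, then ruins all but the last $O(\log(2/\epsilon))$ periods of every equilibrium.

## 1 Introduction

Ridesharing markets run for a long time. Prices change every few minutes, drivers plan several trips ahead, and each day's market runs into the next. A guarantee about driver incentives is most useful if it survives many rounds of re-pricing.

Cashore, Frazier and Tardos [3] make the case that re-pricing is what makes a market robust. Their SSP mechanism observes where drivers are, recomputes an optimal fluid plan, and posts the prices that support it. With the horizon $T$ fixed and the market size $k$ growing, they show that every approximate equilibrium is approximately optimal from every state. They also give an example in which a small risk of not being dispatched ruins the static mechanism, which solves the program only once. Their analysis does not say how large $k$ must be in terms of $T$.

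This paper shows that $k$ can need to be exponential in $T$. Beyond that threshold, re-solving can leave the market with no good exact equilibrium at all, in a network where static prices have no bad one.

The reason lies in how trips are priced. A fare accounts for where the trip leaves the driver, and the platform values that destination by assuming that everyone will follow the plan from now on. Suppose drivers crowd one market. Re-solving lowers the fares at every location that feeds that market, and predicts that the crowd will be gone in the next period. If the next cohort crowds it too, a driver who accepted a low fare meets another one. A driver on a long chain of trips therefore pays for the crowding of many cohorts, while a driver who joins the crowd pays only once. Crowding that is expected later causes more crowding now. The seed for this process is the same small risk of not being dispatched that [3] use against static prices.

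Our contributions are as follows.

- In §2 we construct, for each $\gamma>0$, a network in the model of [3] that has one scenario and does not depend on $k$ or $T$. In §3 we describe its optimal plans, with estimates that are uniform in the horizon.
- In §4 we show (Theorem 1) that, for large $k$ and $T\le\exp(\sqrt k)$, every exact equilibrium of SSP has welfare at most $\gamma T+O(\log k)$, although the optimum is at least $T$. This includes mixed and history-dependent equilibria. If $T$ is below a small multiple of $\log k$, every exact equilibrium is nearly optimal.
- We then show (Theorem 2) that, in the fluid model, no posted-price mechanism can be both optimal from every history and robust uniformly in the horizon. The theorem also covers mechanisms whose total loss from each history is a small multiple of $\epsilon^2$, where $\epsilon$ is the size of the model error.
- In §5 we show (Theorem 3) that on the same network, for large $k$ and every $T$, every exact equilibrium of the static mechanism has welfare at least $(1-\gamma)T-O(1)$.

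These are worst-case results, and their constants depend on $\gamma$. They do not contradict the fixed-horizon theorems of [3]. Theorem 1 does not exclude good approximate equilibria.

### 1.1 Related Work

The closest work is [3]. From it we take the model, both mechanisms, the risk premium, and the method of comparing a driver's value with the marginal value of supply. Ma, Fang and Parkes [10] align incentives exactly under complete information. They also observe that replanning in every period can reward a driver for manipulating the plan. The failure studied here does not rely on any one driver moving prices, and Theorem 2 holds for infinitesimal drivers.

Bimpikis, Candogan and Saban [2] study spatial pricing with strategic drivers in steady state. Li, Wang and Courcoubetis [9] find multiple equilibria in a repositioning game with fixed fares. Banerjee, Johari and Riquelme [1] show in a queueing model that dynamic prices protect against misestimated parameters. Without strategic agents, re-solving can lower revenue (Cooper [4]), but a suitable version has bounded loss under nondegeneracy (Jasin and Kumar [8]).

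Yardim, Goldman and He [12] show that a mean-field equilibrium can need exponentially many players in the horizon to be an approximate equilibrium of the finite game. Their example amplifies noise forward in time through an exogenous transition rule. Here the amplification runs backward through expectations, it is created by welfare-optimal pricing, and the conclusion covers every equilibrium.

Radner [11] shows that small departures from rationality can change long games through threats. Our argument uses no threats, and is closer to the contagion arguments of Frankel and Pauzner [6]. There is also an analogue in monetary policy. Evans and Honkapohja [5] show that an optimal rule can be unstable under learning when it assumes, rather than observes, private expectations.

## 2 Model Description

We use the model of [3] with a single scenario.

**Network and Riders.** Drivers move between finitely many locations over $T$ periods, taking one trip per period. A trip on route $r=(\ell,d)$ costs $c_r$, with or without a passenger. A *volume* is a count divided by the population size $k$. The state $S=(S_\ell)$ lists the volume of drivers at each location.

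On each *rider route*, $3k$ potential riders arrive per period. They have independent values with distribution $F_r$, and request a trip if their value exceeds the price. We write $P_r(g)=F_r^{-1}(1-g/3)$, so that posting the price $P_r(g)$ produces $\mathrm{Binomial}(3k,g/3)$ requests. A served rider pays the price to her driver. Welfare is the value of served riders, less drivers' costs and disutilities, divided by $k$. Its expectation is denoted by $W$.

**Drivers and Matching.** In each period every driver chooses an acceptance threshold $x_r\in[0,1]$ for each outgoing rider route, and a relocation destination. She draws an independent disutility $X\sim\mathrm{Uniform}(0,1)$ and is offered at most one dispatch. She accepts, and incurs $X$, if $X\le x_r$. If she has no accepted dispatch, she relocates empty.

We use the random matching process of [3], and need only these properties of it:

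- It does not see rider values.
- A driver's thresholds affect it only through her response to her offer.
- When all offers are accepted, it ignores disutilities and treats the drivers at a location symmetrically. It stops only when the drivers or the requests at that location run out.

**Equilibria in the Two-Level Model.** The finite market just described is the *two-level model*. A *history* records the states so far and the trips that drivers have taken. Thresholds and disutilities are private. Strategies may depend on the whole history, and drivers may randomize independently. A profile is an *equilibrium* if, after every history, each driver maximizes her expected utility-to-go. Equilibria exist, by backward induction on drivers' positions and Glicksberg's theorem [7] that a game with compact metric action sets and continuous payoffs has a mixed equilibrium.

**The Fluid Model.** Here volumes equal their means, and drivers at one location use common thresholds. A *posted-price mechanism* first sets prices as a function of the sequence of states so far. It then sets dispatch volumes $g_r$ as a function of that history and the thresholds. If $Q_r$ is the requesting volume, feasibility means that $g_r\le Q_r$ and $\sum_d g_{(\ell,d)}/x_{(\ell,d)}\le S_\ell$. Served riders are a random sample of the requesters.

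An *equilibrium from a history* is a continuation of play that satisfies the incentive conditions of [3] along its path. That is, every relocation destination in use is optimal, and so is the threshold on every route that has requests. An empty location is valued by adding one driver, under any rule for offering her the requests there. In an *$\epsilon$-equilibrium*, no driver can gain more than $\epsilon$.

**Mechanisms.** Let $\Phi_t(S)$ be the optimal fluid welfare from state $S$ in period $t$, and let $\Phi$ be its value at the start. In each period, *SSP* computes an optimal fluid plan from the current state and posts $P_r(g_r^*)$, where $g^*_r$ is the dispatch volume planned for that period. The *static mechanism* posts the prices of the plan computed in period 1.

**The Network $\mathcal N_\gamma$.** Fix $\gamma\in(0,1)$ and put
$$s=1/\lceil 400/\gamma\rceil,\qquad N=128/s,\qquad h=s/N,\qquad B=2N+5 .$$
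Let $\rho>0$ be sufficiently small in terms of $s$. Put $K_i=(N+1-i)(B+5)$ for $1\le i\le N+1$. One more constant, $K_0\ge (N+1)(B+5)$, is chosen in §4.3. We take $k$ to be a multiple of $1/h$.

The locations are $o,p,a,b_1,\dots,b_N,m$ and an exit $\bot$. We also write $b_0=a$ and $b_{N+1}=\bot$, but $b_i$ means $1\le i\le N$ unless stated otherwise. The routes are as follows.

| Route | Type | Cost | Nominal volume $\bar g_r$ |
|---|---|---|---|
| $(o,p),(o,a),(p,m),(\bot,\bot)$ | no riders | $0$ | |
| $(b_i,b_{i+1})$, $0\le i\le N$ | rigid | $2K_i$ | $s$ |
| $(a,\bot)$ | elastic | $K_0$ | $1$ |
| $(b_i,m)$ | elastic | $K_i$ | $h$ |
| $(m,\bot)$ | market | $1$ | $2s$ |

All other routes are unavailable, or equivalently have no riders and a prohibitive cost.

The market starts in the *nominal state*
$$S_o=1,\qquad S_p=s,\qquad S_a=1+s,\qquad S_{b_i}=s+h,\qquad S_m=2s .$$
In every later period, volume $1$ enters at $o$, volume $2s$ at $a$, and volume $h$ at each $b_i$. We call the drivers at $o$ in period $t$ *cohort $t$*. They choose between $p$, which leads to the market $m$, and $a$, from which they may be dispatched along the chain $b_1,\dots,b_N$. We ignore the coordinate $S_\bot$.

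Let $w(\bot)=0$ and let $w(\ell)=1$ elsewhere. A driver who ends the horizon at $d$ receives the salvage value $w(d)$. Formally, this is subtracted from the costs in period $T$.

Demand is specified through the *reduced fare*
$$\pi_r(g)=P_r(g)-c_r-\tfrac12+w(d)-w(\ell),\qquad r=(\ell,d). \tag{1}$$

- On a rigid route, $\pi_r$ interpolates linearly between $(0,3s)$, $(s-2s\rho,\,2s)$ and $(s+2\rho,\,-2)$. On the second piece, $\pi_r(g)=(s-g)/\rho$.
- On an elastic route, $\pi_r(g)=\rho(\bar g_r-g)$ for $0\le g\le2$.
- On the market route, $\pi_r$ interpolates linearly between $(0,s)$, $(2s,0)$, $(3s,s-1)$ and $(2,-1)$. Its slopes lie in $[-1/s,-s/2]$.

Beyond the last breakpoint, $P_r$ falls linearly to $P_r(3)=0$. Each $P_r$ is strictly decreasing and Lipschitz, as [3] require. On every rider route, $\pi_r(\bar g_r)=0$ and $\pi_r\le3s$.

Throughout, $A$ denotes a sufficiently large constant that depends only on $\mathcal N_\gamma$ and may change from line to line.

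## 3 Optimal Centralized Solution for the Fluid Model

Call a state *regular* if
$$S_o=1,\quad 0\le S_p\le1,\quad S_p+S_a=1+2s,\quad |S_{b_i}-s-h|\le4\rho,\quad s/2\le S_m\le 3/2 .$$
A history is regular if its current state is. Regularity places no restriction on how the previous cohort divided itself between $p$ and $a$.

**Lemma 1.** *From a regular state $S$ in period $t$, the optimal plan is unique apart from the irrelevant split of cohort $T$. It has the following properties.*

1. *Every driver at $a$, $b_i$ or $m$ carries a rider. All dispatch volumes lie in $[h/2,3/2]$, and the volume on $(a,\bot)$ is at least $s/2$.*
2. *Each later planned state is regular. It remains regular if its $b_i$ and $m$ coordinates change by at most $\rho$ and the cohort's split changes arbitrarily.*
3. *There are potentials $\eta_\tau(\ell)\in[-2,1]$, equal to zero at $\bot$ and for $\tau=T+1$, such that for $t\le\tau\le T$ and every rider route $r=(\ell,d)$,*
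$$\pi_r(g^*_{r,\tau})=\eta_\tau(\ell)-\eta_{\tau+1}(d)\ \ge -2, \tag{2}$$
$$\eta_\tau(p)=\eta_{\tau+1}(m),\qquad \eta_\tau(o)=\eta_{\tau+1}(p)=\eta_{\tau+1}(a)\in[-2\rho,2\rho]. \tag{3}$$
4. *We have $\eta_t(p)\ge-1$. If $t<T$ and $S_p=1$, then $\eta_t(p)\le s-1$.*

*From the nominal state, all planned volumes are nominal, and*
$$T\le\Phi\le(1+\gamma)T+A .$$

The quantity $w(\ell)+\eta_t(\ell)$ is the planner's marginal value for a driver at $\ell$. We write $\eta_t(\ell;S)$ to show the dependence on the state, and $\hat S$ for the planned next state. The tail of an optimal plan is optimal, so the potentials $\eta_{t+1}$ in the plan from $S$ are $\eta_{t+1}(\cdot\,;\hat S)$.

The next lemma says that crowding $p$ lowers the planner's value at *every* $b_i$ by almost as much as at $p$.

**Lemma 2.** *On regular states, $\eta_t(\ell;\cdot)$ is Lipschitz in the $\ell_1$ norm, with a constant depending only on $s$. Suppose one regular state is obtained from another by moving a signed volume $y$ from $a$ to $p$. Write $\Delta$ for the resulting change, and put $\sigma=-\Delta\eta_t(p)$. Then:*

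1. *$\Delta\eta_t(m)=0$, and $|\Delta\eta_t(b_i)+\sigma|\le|\sigma|/10$ for every $i$.*
2. *$\Delta\eta_t(a)$ has the sign of $y$, and $|\Delta\eta_t(a)|\ge\rho|y|/2$.*
3. *If $t<T$, then $\sigma$ has the sign of $y$ and $|\Delta\eta_t(a)|\le|\sigma|/10$. If $t=T$, then $\sigma=0$.*

Both lemmas are proved in Appendix A.

## 4 The SSP Mechanism over Long Horizons

### 4.1 Incentives to Accept Dispatches

Driving empty is expensive in $\mathcal N_\gamma$, so the only real decision is the one made at $o$.

**Lemma 3.** *In either model, suppose that the prices at some history are within $1/4$ of the SSP prices of a regular state. Then, in every equilibrium, every offer at that history is accepted almost surely. An undispatched driver relocates from $a$ to $\bot$, and from $b_i$ to $m$. In the fluid model, the threshold is $1$ on every route that has requests.*

*Proof.* Under any prices, a trip with a rider nets the driver at most $P_r(0)-c_r\le2$. She takes at most $N+2$ such trips, so her utility-to-go never exceeds $B$. By driving empty to the exit, she can secure $-K_i-1$ from $b_i$ and $-1$ from $m$.

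Consider an offer at $b_i$, with $0\le i\le N$. By (1) and (2), the trip nets more than $-3$ for every $X$. Accepting is therefore worth more than $-4-K_{i+1}$. Declining is worth at most $B-K_i\le-5-K_{i+1}$. Relocating along the rigid route is worth at most $B-2K_i<-K_i-1$, so the elastic route is strictly better. At $m$ there is only one destination, and the price exceeds $1\ge X$. These comparisons hold whatever the other drivers do. ∎

At a regular history, let $\bar z$ be the expected volume that the current cohort sends to $p$. Let $y=\bar z-\hat S_p$ be its departure from the plan, and let $\tilde S$ be $\hat S$ with volume $y$ moved from $a$ to $p$. The state $\tilde S$ is regular.

**Definition 1.** An equilibrium is *$\theta$-accurate* if the following hold at every regular history. In the fluid model, only histories on the equilibrium path are considered.

1. Prices are within $\theta$ of the SSP prices, and every offer is accepted.
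2. A driver at $\ell$ is dispatched on the rider route $r=(\ell,d)$ with probability within $\theta$ of $g^*_r/S_\ell$.
3. The next state $S'$ is regular with probability at least $1-\theta$, and $\mathbb E\|S'-\tilde S\|_1\le\theta$. This remains true if one driver at $o$ fixes her destination.

**Lemma 4.** *There is a constant $A_0$, independent of $K_0$, such that for large $k$ every equilibrium of SSP in the two-level model is $A_0/\sqrt k$-accurate. At a regular history, the next state is irregular with probability at most $A\exp(-k/A)$, and each driver at $a$ is undispatched with probability at least $\sqrt s/(12\sqrt k)$.*

*Proof.* Lemma 3 gives the first condition of Definition 1. Let $R_r$ count the requests on $r$, and let $\xi=\sum_r|R_r/k-g^*_r|$. At each rider location the planned volumes sum to the supply. Hence the served volumes differ from the plan by at most $2\xi$ in total, and at most volume $\xi$ is undispatched. The $b_i$ and $m$ coordinates of $S'$ therefore differ from those of $\hat S$ by at most $3\xi$ in total.

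We have $\mathbb E\xi=O(N/\sqrt k)$, and Hoeffding's inequality gives $\mathbb P(3\xi>\rho)\le A\exp(-k/A)$. Neither estimate involves $K_0$. The cohort randomizes independently, so $\mathbb E|S'_p-\bar z|\le 1/\sqrt k+1/k$ even if one member fixes her choice. With Lemma 1(2), this proves the claims about accuracy and regularity.

Let $Z$ be the number of requests at $a$ minus $kS_a$. It is a centered sum of independent Bernoulli variables, with variance $v\ge sk/4\ge1$. Thus $\mathbb EZ^4\le4v^2$, and Hölder's inequality gives
$$\mathbb E|Z|\ge v^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt v/2 .$$
A driver at $a$ is undispatched with probability $\mathbb E|Z|/(2kS_a)$, and $S_a\le3/2$. ∎

### 4.2 Failure of Robustness

**Theorem 1 (Every equilibrium of SSP is inefficient).** *Consider $\mathcal N_\gamma$ in the two-level model with $k\ge A$, under the SSP mechanism.*

1. *If $T\le\exp(\sqrt k)$, then every equilibrium has $W\le\gamma T+A\log k$.*
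2. *If $T\le(\log k)/A$, then every equilibrium has $W\ge\Phi-k^{-1/4}$.*

Since $\Phi\ge T$, part 1 gives $W\le2\gamma\Phi$ once $T\ge(A/\gamma)\log k$. We prove part 1 in §4.3 and part 2 in Appendix C.

The guarantee of [3] holds from every market state. The next theorem shows that this property itself forces the fragility, whatever memory or matching rule the mechanism uses.

**Theorem 2 (Optimality from every history precludes robustness).** *Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/A$. Consider a posted-price mechanism for the fluid model of $\mathcal N_\gamma$ with horizon $T$. Suppose that from every history it has at least one equilibrium whose total welfare-to-go is within $\delta$ of optimal.*

*Now raise the cost of $(o,a)$ by $\epsilon$ in the $N$ periods $T-N-1,\dots,T-2$, and leave the mechanism unchanged.*

1. *Every equilibrium from the nominal state has $W\le\gamma T+A\log(2/\epsilon)$, although the optimal welfare is at least $T-N$.*
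2. *If $\delta=0$, such an equilibrium exists. It is also an $\epsilon$-equilibrium of the unperturbed network, where it obeys the same welfare bound.*

The proof is in Appendix B. The hypothesis that prices are posted first matters. If drivers chose their routes freely and prices then adjusted to clear each route, a fluid equilibrium would be a competitive equilibrium, and so optimal by the first welfare theorem.

### 4.3 Proof of Theorem 1, Part 1

The following lemma drives both theorems. It says that a small handicap on choosing $a$ near the end of the horizon grows geometrically as we move back in time.

**Lemma 5.** *There is a constant $A_1$, independent of $K_0$, with the following property. Raise the cost of $(o,a)$ by $\epsilon_t\ge0$ in each period $t$, keeping the plans and SSP prices of the original network. Consider a $\theta$-accurate equilibrium, in either model, in which each driver at $a$ is undispatched with probability at least $u\ge0$ at every regular history. Put $H_t=\epsilon_t+uK_0/4$.*

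*Suppose that $0<\epsilon\le1$, that $\epsilon\ge4A_1\theta$, and that $H_t\ge\epsilon$ for $T-N-1\le t\le T-2$. Then, at every regular history in a period $t\le T-A\log(2/\epsilon)$, the whole cohort goes to $p$.*

*Proof.* In this proof, the constants in $O(\theta)$ do not depend on $K_0$. Taking $A_1$ large makes $\theta$ as small as needed.

For a driver at $\ell$, let $U$ be her expected utility-to-go minus $w(\ell)$. By (1) and (2), a dispatch from $\ell$ to $d$ at a regular history in period $\tau$ contributes
$$\eta_\tau(\ell;S)-\eta_{\tau+1}(d;\hat S)+O(\theta) \tag{4}$$
to $U$ in expectation.

We use two observations repeatedly. First, on any event where $S'$ is regular, replacing $\eta_{\tau+1}(d;S')$ by $\eta_{\tau+1}(d;\tilde S)$ changes an expectation by $O(\theta)$. This follows from Lemma 2 and Definition 1. Second, $U\le B$ everywhere, and $U\ge-2$ at $p$ and $m$. Irregular next states therefore change each bound below by only $O(\theta)$.

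**What is $p$ worth?** A driver at $m$ is dispatched with probability at least $1-\theta$, so $U=\eta_\tau(m;S)+O(\theta)$ at regular histories. By Lemma 2(1) and (3),
$$\eta_{\tau+1}(m;\tilde S)=\eta_{\tau+1}(m;\hat S)=\eta_\tau(p;S).$$
Hence a driver at $p$ has
$$U=\eta_\tau(p;S)+O(\theta). \tag{5}$$

**The induction hypothesis.** At a regular history in period $t$, define the platform's forecast error
$$\sigma_t=\eta_{t+1}(p;\hat S)-\eta_{t+1}(p;\tilde S).$$
Put $\lambda_t=0$ for $t\ge T-1$, and otherwise put
$$\lambda_t=\min\Big\{\tfrac12,\ \tfrac{\epsilon}{4}\big(\tfrac32\big)^{\lfloor (T-2-t)/N\rfloor}\Big\}.$$
This sequence is nonincreasing in $t$. We show by backward induction that $\sigma_t\ge\lambda_t$ at every regular history. For $t\ge T-1$, both sides are zero. Fix $t\le T-2$ and assume the claim for later periods. Lemma 2(1) then gives, at every regular history in a period $\tau>t$,
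$$\eta_{\tau+1}(b_i;\tilde S)\le\eta_{\tau+1}(b_i;\hat S)-0.9\lambda_\tau . \tag{6}$$

**What is $a$ worth?** Put $q_0=s/2$, and $q_i=1-2/N$ for $i\ge1$. Rigid volumes are within $2\rho$ of $s$, and $s/(s+h)>1-1/N$. So a driver at $b_i$, $0\le i\le N$, is dispatched on the rigid route with probability at least $q_i$. Define
$$\Gamma_{N,\tau}=0,\qquad \Gamma_{i,\tau}=q_i\,(0.9\lambda_\tau+\Gamma_{i+1,\tau+1})\quad(0\le i<N).$$
We claim that at regular histories in periods $\tau>t$, a driver at $b_i$, $0\le i\le N$, has
$$U\le\eta_\tau(b_i;S)-\Gamma_{i,\tau}+O(\theta). \tag{7}$$
We argue by downward induction on $i$, splitting the expectation into three events.

- If she is dispatched to $m$ or $\bot$, then (4) and her continuation value add up to $\eta_\tau(b_i;S)$, up to errors of expectation $O(\theta)$.
- If she is dispatched to $b_{i+1}\ne\bot$, then (4), (6) and the claim for $i+1$ bound her total by $\eta_\tau(b_i;S)-0.9\lambda_\tau-\Gamma_{i+1,\tau+1}$, up to such errors.
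- If she is undispatched, her total is at most $B-K_i-1\le\eta_\tau(b_i;S)$.

This proves (7). There are only $N+1$ steps, so the error does not grow with $T$.

At $a$, the third case is in fact at most $\eta_\tau(a;S)-K_0/2$. Also, $(1-2/N)^N\ge1/16$ and $sN=128$, so
$$\Gamma_{0,t+1}=0.9\,\frac s2\sum_{j=1}^N\Big(1-\frac2N\Big)^{j-1}\lambda_{t+j}\ \ge\ 3\lambda_{t+N}.$$
A driver at $a$ at a regular history in period $t+1$ therefore has
$$U\le\eta_{t+1}(a;S)-3\lambda_{t+N}-uK_0/2+O(\theta). \tag{8}$$

**Where does cohort $t$ go?** If the whole cohort goes to $p$, then (3) and Lemma 1(4) give $\sigma_t\ge1-s-2\rho\ge\lambda_t$.

Otherwise, some driver chooses $a$ with positive probability, so $a$ is worth at least as much to her as $p$. The bounds (5) and (8) hold at every regular history, so they apply however others react to her choice. The next state is regular with probability at least $1-\theta\ge1/2$. Hence
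$$\eta_{t+1}(a;\tilde S)-\eta_{t+1}(p;\tilde S)\ \ge\ 3\lambda_{t+N}+H_t-O(\theta).$$
By (3), the left side vanishes when $\tilde S$ is replaced by $\hat S$. So Lemma 2(3) gives, for a suitable $A_1$,
$$\sigma_t+|\sigma_t|/10\ \ge\ 3\lambda_{t+N}+H_t-A_1\theta\ \ge\ 3\lambda_{t+N}+H_t-\epsilon/4 . \tag{9}$$

If $t\ge T-N-1$, the right side is at least $3\epsilon/4$, so $\sigma_t\ge\epsilon/4=\lambda_t$. For earlier $t$ we have $\lambda_{t+N}\ge\epsilon/4$. The right side is then at least $2\lambda_{t+N}$, so $\sigma_t\ge\frac32\lambda_{t+N}\ge\lambda_t$. This completes the induction.

Finally, if $t\le T-A\log(2/\epsilon)$, then $\lambda_{t+N}=1/2$ and the right side of (9) is at least $5/4$. But $\sigma_t\le1+2\rho$ by Lemma 1, so (9) is impossible. No driver chooses $a$. ∎

**Crowding destroys the welfare.** Define the *reduced welfare* of a trip from $\ell$ to $d$ as its welfare, before salvage, plus $w(d)-w(\ell)$. The added terms telescope along each driver's path. Total welfare therefore equals the volume of entering drivers, which is at most $(1+3s)T+A$, plus the total reduced welfare. An empty trip has nonpositive reduced welfare, and the reduced welfare of any period is at most $A$.

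**Lemma 6.** *In a $\theta$-accurate equilibrium with $\theta\le s/8$, the expected reduced welfare of a period that starts at a regular history with $S_m\ge1$ is at most $-1+396s$.*

*Proof.* All offers are accepted, so the expected reduced welfare of a served trip is the mean of $\pi_r$ over $[0,Q_r]$, where $Q_r$ is the expected requesting volume. This mean is at most $3s$. The drivers at $a$ and the $b_i$ have volume at most $130$, so they contribute at most $390s$.

On the market route, the planned volume is $S_m\ge1$ and the price is within $\theta$ of the SSP price, so $Q_r\ge3/4$. The mean of $\pi_r$ is then at most
$$\frac{2s^2+(Q_r-3s)(s-1)}{Q_r}\le-1+5s .$$
The expected served volume is at least $1-s$, so this route contributes at most $-1+6s$. ∎

We now fix $K_0\ge192A_0A_1/\sqrt s$, which is possible because $A_0$ and $A_1$ do not depend on $K_0$. By Lemma 4, for large $k$ we may apply Lemma 5 with
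$$\theta=A_0/\sqrt k,\qquad \epsilon_t=0,\qquad u=\sqrt s/(12\sqrt k),\qquad \epsilon=4A_1\theta .$$
All states are regular except with probability $AT\exp(-k/A)$. When they are, every cohort up to period $T-A\log k$ goes to $p$, and $S_m\ge1$ two periods later. Lemma 6 gives
$$W\le399sT+A\log k+AT^2\exp(-k/A).$$
The last term is bounded when $T\le\exp(\sqrt k)$, and $399s\le\gamma$. This proves part 1. ∎

## 5 The Cost of Re-Solving

We now check that the loss is caused by re-solving. Under static prices, crowding affects a driver only when she visits $m$, which she does at most once.

**Theorem 3 (Static prices are robust on the same network).** *Consider $\mathcal N_\gamma$ in the two-level model with $k\ge A$, under the static mechanism. For every $T$, every equilibrium has $W\ge(1-\gamma)T-A$.*

*Proof.* Put $\theta=k^{-1/2}$. Constants may now depend on $K_0$. By Lemma 1, all reduced fares are zero, and Lemma 3 applies at every history. An entering driver's expected utility is thus $1$ minus her expected *loss*. Being undispatched loses $K_0+1$ at $a$, $K_i$ at $b_i$, and $2$ at $m$.

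Nobody relocates to a $b_i$. After period 1, the number of drivers there is at least $kh$, and at most $kh$ plus the previous period's requests on the incoming route. This upper bound has the same mean as the outgoing requests. Requests are independent of past play, so a driver's expected loss at the $b_i$ is $O(\theta)$. For a member of cohort $t$, this holds conditionally on any history in period $t$.

Fix such a history, with $t\le T-2$. Let $\bar z$ be the expected volume going to $p$, and let $u$ be the expected undispatched fraction at $a$ in period $t+1$. Fixing one driver's choice changes $u$ by $O(1/k)$. If $\bar z\ge s$, the expected supply at $a$ is at most the expected demand, so $u=O(\theta)$. There are three cases.

- *Suppose $\bar z\ge5s$.* A driver who chooses $p$ is undispatched at $m$ with probability at least $3/5-O(\theta)$, so she loses at least $6/5-O(\theta)$. A driver who chooses $a$ reaches $m$ only if she is dispatched to $b_1$. This has probability at most $1/2$, because $S_a\ge2s$. She therefore loses at most $1+O(\theta)$. Nobody would choose $p$, so this case cannot occur.
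- *Suppose $s\le\bar z<5s$.* A driver who chooses $a$ is dispatched to $b_1$ with probability at most $s/(1-3s)+O(\theta)\le2s$. She loses at most $4s+O(\theta)$.
- *Suppose $\bar z<s$.* The drivers at $m$ in period $t+2$ are those who chose $p$, those dispatched on the routes $(b_i,m)$, and those undispatched at the $b_i$. Their expected excess over the requests at $m$ is $O(\sqrt k)$, so choosing $p$ loses $O(\theta)$. Some driver chooses $a$ with positive probability, and she cannot lose more than this. Hence $u=O(\theta)$ here too.

Thus every member of cohort $t$ earns at least $1-4s-O(\theta)$. The drivers who enter at $a$ and the $b_i$ in period $t+1$ have volume $3s$, and each earns at least $-1-O(\theta)$. Summing over $t\le T-2$ covers all but a bounded volume of drivers, each of whom can secure $-K_0-1$. Rider surplus is nonnegative, so
$$W\ge(1-7s-O(\theta))\,T-A\ge(1-\gamma)T-A .\qquad ∎$$

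For large $k$ and $(A/\gamma)\log k\le T\le\exp(\sqrt k)$, Theorems 1 and 3 give $W\le2\gamma\Phi$ in every equilibrium of SSP, and $W\ge(1-3\gamma)\Phi$ in every equilibrium of the static mechanism. Using $\mathcal N_{\gamma/3}$ gives the comparison stated in the abstract. Together with the example in [3], this shows that each of the two mechanisms can fail badly where the other succeeds.

## Appendix A: Properties of the Optimal Plan

### A.1 Proof of Lemma 1

We solve a restricted problem and then certify its solution by duality.

**The restricted problem.** Require every driver at $a$, $b_i$ and $m$ to carry a rider. Choose each rigid volume in $[s-2s\rho,s+2\rho]$. Choose the volume $z_\tau\in[0,1]$ that cohort $\tau$ sends to $p$, with $z_T=s$. Flow conservation determines the other volumes:

- On $(b_i,m)$, the volume is within $6\rho$ of $h$.
- On $(a,\bot)$, it is within $2\rho$ of $S_a-s$.
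- On $(m,\bot)$ after period $t$, it is within $6N\rho$ of $s$ plus the previous period's $S_p$.

For small $\rho$, every such plan satisfies parts 1 and 2. Choose one that maximizes $\sum_{\tau,r}\int_0^{g_{r,\tau}}\pi_r$. Evaluating each $\pi_r$ at its volume in period $\tau$, define
$$\eta_\tau(m)=\pi_{(m,\bot)},\qquad \eta_\tau(a)=\pi_{(a,\bot)},\qquad \eta_\tau(p)=\eta_{\tau+1}(m),$$
$$\eta_\tau(b_i)=\pi_{(b_i,m)}+\eta_\tau(p),\qquad \eta_\tau(o)=\eta_{\tau+1}(a).$$
Part 4 follows from the shape of the market curve. Elastic reduced fares have absolute value at most $2\rho$.

**The restrictions are slack.** The derivative of the objective in $z_\tau$ is $\eta_{\tau+1}(p)-\eta_{\tau+1}(a)$. First let $\tau\le T-2$. At $z_\tau=0$ we would have $\eta_{\tau+1}(p)\ge s/4>2\rho$, and at $z_\tau=1$ we would have $\eta_{\tau+1}(p)\le s-1<-2\rho$. For $\tau=T-1$ we have $\eta_T(p)=0$, while $\eta_T(a)$ would be negative at $z_\tau=0$ and positive at $z_\tau=1$. So each $z_\tau$ is interior, which gives (3).

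It follows that $|\eta_\tau(b_i)|\le4\rho$ for $\tau>t$, and that $\eta_t(b_i)\in[-1-2\rho,s+2\rho]$. The derivative in the volume on a rigid route $(\ell,d)$ is $\pi_r-\eta_\tau(\ell)+\eta_{\tau+1}(d)$. The difference $\eta_\tau(\ell)-\eta_{\tau+1}(d)$ lies in $[-1-6\rho,s+6\rho]$. This is strictly between $-2$ and $2s$, the values of $\pi_r$ at the two ends of the allowed interval. So the rigid volumes are interior too, which gives (2).

**The plan is globally optimal.** Put
$$P^*_{r,\tau}=P_r(g^*_{r,\tau})\ge\tfrac32,\qquad I_{r,\tau}(g)=\int_0^g\big(P_r(v)-P^*_{r,\tau}\big)\,dv .$$
The function $I_{r,\tau}$ is strongly concave, with its maximum at $g^*_{r,\tau}$.

Consider any fluid play from any state $S'$ in period $t$. At a location with supply $V$ and total dispatch volume $G$, the feasibility constraint and the Cauchy–Schwarz inequality show that the disutility is at least
$$\frac{G^2}{2V}\ge\frac G2-\frac{V-G}2 .$$
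We may therefore bound welfare from above by charging $1/2$ for each served trip and crediting $1/2$ for each empty trip on a rider route.

Now add $w(d)+\eta_{\tau+1}(d)-w(\ell)-\eta_\tau(\ell)$ to each trip. These terms telescope along each driver's path. By (1)–(3), a served trip then contributes the rider's value minus $P^*_{r,\tau}$. An empty trip on a rider route contributes $1-P^*_{r,\tau}<0$, and every other trip contributes zero. Comparing with the constructed plan, whose welfare we call $W^*$, gives
$$W\le W^*+(w+\eta_t)\cdot(S'-S)-\sum_{r,\tau}\Big[I_{r,\tau}(g^*_{r,\tau})-\frac{g_{r,\tau}}{Q_{r,\tau}}I_{r,\tau}(Q_{r,\tau})\Big], \tag{10}$$
where $0/0=0$. Since $g\le Q$, concavity gives $(g/Q)I(Q)\le I(g)$, so each bracket is nonnegative.

Taking $S'=S$ shows that $W^*=\Phi_t(S)$. Equality forces $g=g^*$ and excludes empty trips on rider routes, which proves uniqueness.

**The nominal state.** Here the same certificate works with nominal volumes and $\eta\equiv0$. So $\Phi$ equals the entering volume plus $T\sum_r\int_0^{\bar g_r}\pi_r$. The sum lies in $[0,390s]$, because the nominal volumes total at most $130$. The bounds on $\Phi$ follow. ∎

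### A.2 Proof of Lemma 2

In this proof, constants depend only on $s$. Compare the plans from two regular states, and let $D$ be the largest value of $|\Delta\eta_\tau(\ell)|$ over all $\ell$ and $\tau\ge t$. By (2), every rigid volume changes by at most $2\rho D$.

Let $\tau>t$. Each volume on $(b_i,m)$ changes by $O(\rho D)$. If $\tau<T$, consider the volume on $(a,\bot)$ in period $\tau$ and the volume on $(m,\bot)$ in period $\tau+1$. Their sum does not depend on the cohort's split, so it changes by $O(\rho D)$. Their reduced fares are equal by (3), so they change in the same direction. Each therefore changes by $O(\rho D)$.

Elastic curves have slope $-\rho$, so $\Delta\eta_\tau(a)$, $\Delta\eta_\tau(p)$ and $\Delta\eta_\tau(b_i)$ are all $O(\rho^2D)$. This also holds for $\tau=T>t$, where $\eta_T(a)=\eta_T(p)=0$.

In period $t$ we have $|\Delta\eta_t(m)|\le|\Delta S_m|/s$, and
$$\Delta\eta_t(a)=-\rho\,\Delta S_a+O(\rho^2D),\qquad \Delta\eta_t(b_i)=\Delta\eta_t(p)-\rho\,\Delta S_{b_i}+O(\rho^2D).$$
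If $t<T$, then for some $\kappa\in[s/2,1/s]$,
$$\Delta\eta_t(p)=-\kappa\Big(\Delta S_p+\sum_i\Delta S_{b_i}+O(\rho D)\Big).$$
If $t=T$, then $\Delta\eta_t(p)=0$. By (3), these estimates cover all potentials. Hence $D=O(\|\Delta S\|_1+\rho D)$, and for small $\rho$ we get $D=O(\|\Delta S\|_1)$.

When volume $y$ moves from $a$ to $p$, the estimates become
$$\Delta\eta_t(m)=0,\qquad \Delta\eta_t(a)=\rho y\,(1+O(\rho)),\qquad \Delta\eta_t(b_i)+\sigma=O(\rho^2|y|).$$
If $t<T$, then also $\sigma=\kappa y(1+O(\rho))$, and all claims follow for small $\rho$. If $t=T$, the plan at $b_i$ depends only on $S_{b_i}$, so $\Delta\eta_T(b_i)=0=\sigma$. ∎

## Appendix B: Proof of Theorem 2

**Near-optimality forces SSP prices.** Fix a regular history, and an equilibrium of the unperturbed network from it that is within $\delta$ of optimal. By (10), every rider route satisfies
$$I(g^*)-(g/Q)\,I(Q)\le\delta$$
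in the current period. Since $I(0)=0$, $g^*\ge h/2$ and $I$ is strongly concave, $I(g^*)$ is bounded below by a positive constant. We may assume that $\delta$ is smaller than this constant. Then $(g/Q)I(Q)$ is positive, so it is at most $I(Q)$. It is also at most $I(g)$. Strong concavity gives
$$|g-g^*|+|Q-g^*|=O(\sqrt\delta).$$
In particular, every rider route has requests, and its price is within $O(\sqrt\delta)$ of the SSP price.

**It also forces the planned dispatches.** By Lemma 3, all current thresholds equal $1$ in every equilibrium from this history. This remains true in the perturbed network, because Lemma 3 concerns only drivers who have left $o$. The mechanism thus receives the same inputs, and produces the same dispatch volumes, in all of these equilibria.

Those volumes are within $O(\sqrt\delta)$ of the plan. So the next state is within $O(\sqrt\delta)$ of $\tilde S$, and it is regular by Lemma 1(2). By induction, every equilibrium of the perturbed network from the nominal state stays regular and is $\theta$-accurate with $\theta=O(\sqrt\delta)$.

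**The error unravels.** The condition $\delta\le\epsilon^2/A$ gives $\epsilon\ge4A_1\theta$ and $\theta\le s/8$. Apply Lemma 5 with $u=0$, and then Lemma 6. This yields $W\le399sT+A\log(2/\epsilon)$, whether or not the extra costs are counted. The nominal plan loses at most $N\epsilon$ to those costs, so the optimum is at least $T-N$. This proves part 1.

**Existence.** Let $\delta=0$. At regular histories the mechanism then posts exactly the SSP prices, and serves exactly the planned volumes when all thresholds are $1$. For $z\in[0,1]^T$, consider the path on which cohort $t$ sends volume $z_t$ to $p$ and all thresholds are $1$. This path is regular. Accepting is optimal along it, by backward induction and the inequalities in the proof of Lemma 3.

Let $G_t(z)$ be cohort $t$'s gain from choosing $p$ over $a$ in the perturbed network. It is continuous in $z$, by Lemma 2 and (2). By Brouwer's theorem, the map that projects $z+G(z)$ onto $[0,1]^T$ has a fixed point. At that point every cohort uses only optimal destinations, so the path is an equilibrium. Removing the perturbation changes the relative value of the two destinations by $\epsilon$ for $N$ cohorts, and changes nothing else. This proves part 2. ∎

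## Appendix C: Proof of Theorem 1, Part 2

Let $\theta=A_0/\sqrt k$. Constants may depend on $K_0$, so drivers' values are bounded above and below. Let $E_t$ be the supremum of $|U-\eta_t(\ell;S)|$ over regular histories in period $t$ and drivers at $p$, $a$, $b_i$ or $m$. Let $Y_t$ be the supremum of $|y|$ over the same histories. Put $E_{T+1}=0$, and put $Y_T=0$ because the last cohort's split is irrelevant.

Let $t<T$. If $y>0$, some driver chooses $p$ with positive probability. If $y<0$, some driver chooses $a$ with positive probability. By (3) and Lemma 2, the difference $\eta_{t+1}(a;\tilde S)-\eta_{t+1}(p;\tilde S)$ has the sign of $y$ and magnitude at least $\rho|y|/2$. That driver's optimality therefore gives
$$Y_t\le A(E_{t+1}+\theta).$$
Equations (3) and (4), Lemma 4 and the Lipschitz bound of Lemma 2 give
$$E_t\le E_{t+1}+A(Y_t+\theta).$$
Hence $Y_t\le A^T\theta$ for all $t$.

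At a regular history, the expected welfare of the current period is within $O(\theta)$ of the planned welfare. By (10), $\Phi_{t+1}$ is $3$-Lipschitz on regular states. Welfare in any one period is bounded in absolute value, since only a bounded volume of drivers is outside $\bot$. Let $L_t$ be the supremum, over regular histories in period $t$, of the gap between $\Phi_t$ and the expected welfare-to-go. Then
$$L_t\le L_{t+1}+A(Y_t+\theta)+AT\exp(-k/A).$$
Summing gives $\Phi-W\le A^T/\sqrt k$. This is at most $k^{-1/4}$ when $T$ is at most a sufficiently small multiple of $\log k$. ∎
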